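# The sharp modulus of continuity of regularized solutions for a system of inverse-strongly monotone operator equations in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent system of $N\ge2$ inverse-strongly monotone equations with exact data in a real Hilbert space, regularized with weights $\alpha^{\lambda_j}$, $0=\lambda_1<\dots<\lambda_N<1$. The regularized solution has been claimed to move with speed $O(1/\alpha)$. We show that this is false and that the optimal exponent is $(3-\lambda_2)/2$. More precisely, for nondecreasing $\omega$, the modulus of continuity can be of size $\omega(\alpha)\alpha^{-(3-\lambda_2)/2}$ for all small $\alpha$ if and only if $\int_0\omega(\alpha)^2\,d\alpha/(\alpha\log(1/\alpha))<\infty$. Linear systems attain every such size. We also find the order of source condition that restores the claimed estimate. For power-type parameters, we determine the optimal exponent with which the zero-order iterative method approaches the regularized solutions.

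*Keywords:* inverse-strongly monotone operators, regularization path, lower bound, iterative regularization.

## 1. Introduction

Let $H$ be a real Hilbert space, let $N\ge2$, and let $A_j:H\to H$ be inverse-strongly monotone. Suppose that the system
$$F_j(x):=A_j(x)-f_j=0,\qquad j=1,\dots,N,\tag{1.1}$$
has a nonempty solution set $S$. Fix $x_*\in H$ and let $x^0$ be its projection onto $S$. Buong [6] and Thuy [11] approximate $x^0$ by the unique solution $x_\alpha$ of
$$\sum_{j=1}^N\alpha^{\lambda_j}F_j(x)+\alpha(x-x_*)=0,\qquad 0=\lambda_1<\lambda_2<\dots<\lambda_N<1.\tag{1.2}$$
The corresponding iterative method of zero order in [11] is
$$z_{n+1}=z_n-\beta_n\Big[\sum_{j=1}^N\alpha_n^{\lambda_j}F_j(z_n)+\alpha_n(z_n-x_*)\Big].\tag{1.3}$$

The usual analysis of such methods depends on how fast $x_\alpha$ moves. For one equation there is the classical estimate (see [1, 3])
$$\|x_\alpha-x_\gamma\|\le C\,\frac{\alpha-\gamma}{\alpha},\qquad0<\gamma<\alpha.\tag{1.4}$$
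It also holds for systems with equal weights [2, Lemma 2.3]. Theorem 2.4(ii) of [11] asserts it for (1.2). However, the proof uses a bound for the derivative of $t^{\lambda_j}$ that is valid on $[1,\infty)$, whereas the parameters tend to zero. Inequality (2.13) of that paper gives only the denominator $\alpha^{2-\lambda_2}$.

Upper bounds for the speed of a related two-parameter path appear in [9]. For one convex function, the path may have infinite length [5], although its increments satisfy a weighted square-summability estimate [10, Lemma 2.2]. We know of no earlier lower bound that reflects the unequal weights in (1.2).

In this paper we show that the correct denominator is $\alpha^{(3-\lambda_2)/2}$, and we characterize the factors by which this bound can be improved (Theorems 2.1 and 2.2). In particular, the length of the path of a linear system can grow like a power of $1/\alpha$. Theorems 2.3 and 2.4 show what remains of (1.4) under a source condition and for potential operators. Theorem 2.5 shows that the convergence result of [11] for (1.3) is nevertheless true, and Theorem 2.6 gives the optimal exponent for $\|z_n-x_{\alpha_n}\|$ for power-type parameters. Section 3 contains explicit examples.

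We use the following definitions.

**Definition 1.1.** An operator $A:H\to H$ is *$m$-inverse-strongly monotone*, where $m>0$, if
$$\langle A(x)-A(y),x-y\rangle\ge m\|A(x)-A(y)\|^2\quad\text{for all }x,y\in H.$$
A *system* consists of $H$, $x_*$ and equations (1.1) with $S\neq\emptyset$, in which all $A_j$ have this property with a common $m$.

The number $N$ and the exponents $\lambda_j$ are fixed throughout. We put
$$\lambda=\lambda_2,\quad \mu=\frac{1-\lambda}2,\quad R=\|x_*-x^0\|,\quad \varepsilon_k=e^{-2^k},\quad I_k=[\varepsilon_{k+1},\varepsilon_k]\quad(k\ge1).$$

**Definition 1.2.** The *normalized modulus of continuity* of a system is
$$\Omega(\alpha)=\sup_{0<\gamma<\alpha}\frac{\|x_\alpha-x_\gamma\|}{\eta(\alpha,\gamma)},\qquad\text{where}\quad\eta(\alpha,\gamma)=\frac{\alpha-\gamma}{\alpha^{1+\mu}}.$$

The letters $c,C$ denote positive constants that may change from line to line. Complex sequence spaces are regarded as real Hilbert spaces. In examples with two operators, we take $A_j=0$ and $f_j=0$ for $j\ge3$.

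## 2. Main result

Set
$$E(\alpha)=m\sum_{j=1}^N\alpha^{\lambda_j-1}\|F_j(x_\alpha)\|^2,\qquad X(\alpha)=\sum_{j=2}^N\alpha^{\lambda_j-1}\|F_j(x_\alpha)\|.$$
The first lemma uses standard arguments (compare [2, 11]).

**Lemma 2.1.** *For every system and $0<\gamma<\alpha\le1$,*
$$E(\alpha)+\|x_\alpha-x^0\|^2\le\langle x_*-x^0,x_\alpha-x^0\rangle,\tag{2.1}$$
$$\|x_\alpha-x_\gamma\|\le2\,\frac{\alpha-\gamma}\alpha\big(R+X(\alpha)\big),\qquad X(\alpha)\le\alpha^{-\mu}\sqrt{NE(\alpha)/m}.\tag{2.2}$$
*Moreover, $E(\alpha)\le R^2/4$, $\|x_\alpha-x_*\|\le R$, $\|x_\alpha-x_\gamma\|\le R$, and $x_\alpha\to x^0$ as $\alpha\to0$.*

*Proof.* Testing (1.2) with $x_\alpha-x^0$ gives
$$E(\alpha)\le\langle x_*-x_\alpha,x_\alpha-x^0\rangle=\frac{R^2}4-\Big\|x_\alpha-\frac{x_*+x^0}2\Big\|^2.$$
This proves (2.1) and the three bounds in the last sentence of the lemma. In particular, $F_j(x_\alpha)\to0$ for all $j$. Since each $F_j$ is maximal monotone, all weak cluster points of $x_\alpha$ lie in $S$. The right side of (2.1) therefore has nonpositive upper limit, and $x_\alpha\to x^0$.

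Let $\Phi_\alpha(x)$ be the left side of (1.2). The operator $\Phi_\gamma$ is strongly monotone with constant $\gamma$, and $\alpha^{\lambda_j}-\gamma^{\lambda_j}\le\alpha^{\lambda_j-1}(\alpha-\gamma)$. Hence
$$\gamma\|x_\alpha-x_\gamma\|\le\|\Phi_\gamma(x_\alpha)-\Phi_\alpha(x_\alpha)\|\le(\alpha-\gamma)(R+X(\alpha)).$$
This gives the first inequality of (2.2) when $\gamma\ge\alpha/2$. For $\gamma<\alpha/2$ it follows from $\|x_\alpha-x_\gamma\|\le R$. The second follows from the Cauchy–Schwarz inequality. □

For one equation, $\|x_\alpha-x_*\|$ is monotone in $\alpha$. The next proof uses a substitute for systems: this distance is almost monotone when $\alpha$ is replaced by a high power of itself.

**Theorem 2.1.** *For every system,*
$$\sup_{0<\alpha\le1}\Omega(\alpha)\le CR,\qquad\sum_{k\ge1}\ \sup_{\alpha\in I_k}\Omega(\alpha)^2\le CR^2,$$
*where $C$ depends only on $N$, $m$ and the exponents. In particular, $\Omega(\alpha)\to0$ as $\alpha\to0$.*

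*Proof.* By (2.2), $\Omega(\alpha)\le2R\alpha^\mu+2\sqrt{NE(\alpha)/m}$. This gives the first bound and reduces the second to $\sum_k\sup_{I_k}E\le CR^2$.

Put $\rho(\alpha)=\|x_\alpha-x_*\|^2\in[0,R^2]$. For $\gamma<\alpha$, equation (1.2) gives
$$\rho(\gamma)-\rho(\alpha)\ge2\langle x_*-x_\alpha,x_\alpha-x_\gamma\rangle=2\sum_j\alpha^{\lambda_j-1}\langle F_j(x_\alpha),x_\alpha-x_\gamma\rangle.$$
By inverse-strong monotonicity,
$$\langle F_j(x_\alpha),x_\alpha-x_\gamma\rangle\ge\frac m2\|F_j(x_\alpha)\|^2-m\|F_j(x_\gamma)\|^2-R\|F_j(x_\gamma)\|.$$
Since $E(\gamma)\le R^2/4$, we have $\|F_j(x_\gamma)\|\le CR\gamma^{(1-\lambda_N)/2}$. Consequently
$$E(\alpha)\le\rho(\gamma)-\rho(\alpha)+CR^2\gamma^{(1-\lambda_N)/2}/\alpha.$$

Fix an integer $l$ with $2^l(1-\lambda_N)\ge6$, and choose any $\gamma_k\in I_k$. Then $\gamma_k\ge\varepsilon_k^2$ and $\gamma_{k+l}\le\varepsilon_k^{2^l}$, so
$$E(\gamma_k)\le\rho(\gamma_{k+l})-\rho(\gamma_k)+CR^2\varepsilon_k.$$
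Summation gives $\sum_kE(\gamma_k)\le(l+C)R^2$, uniformly in the choice of the $\gamma_k$. □

We now prove the converse. The construction has two parts. The first is a chain of equations whose solution turns rapidly as $\alpha$ varies. The second supplies this chain with an input of size $\sqrt\alpha$ over a long range of parameters.

For $k,n\ge1$ define
$$d_k=k^{-2\mu}+ik^{-\mu},\qquad q_k(\alpha)=1+\alpha+\alpha^\lambda d_k,\qquad Y_n(\alpha)=\prod_{k=1}^nq_k(\alpha)^{-1}.$$
Since $|q_k(\alpha)|\ge1+\alpha$, the sequence $Y(\alpha)$ lies in $\ell^2(\mathbb N;\mathbb C)$. Put $\theta_k=\arg q_k\in(0,\pi/2)$ and $\Theta_n=\sum_{k\le n}\theta_k$.

**Lemma 2.2.** *There are $c,\bar\alpha>0$, depending only on $\lambda$, with the following property. Let $0<\gamma<\alpha\le\bar\alpha$, and put $M=\lceil1/\alpha\rceil$, $\eta=\eta(\alpha,\gamma)$ and $D_n=\Theta_n(\alpha)-\Theta_n(\gamma)$. Then:*

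*(i) for $M\le n\le2M$, we have $|Y_n(\gamma)|\ge|Y_n(\alpha)|\ge c$ and $\lambda\eta/2\le D_n\le8\eta$;*

*(ii) for all real $\xi,\xi'$,*
$$\|\xi Y(\alpha)-\xi'Y(\gamma)\|\ge c\,|\xi|\,\alpha^{-1/2}\min\{1,\eta\}.$$

*Proof.* (i) The modulus $|q_k(\alpha)|$ increases with $\alpha$, and for $\alpha\le1$
$$1\le|q_k(\alpha)|\le1+\alpha+2\alpha^\lambda k^{\lambda-1}.\tag{2.3}$$
For $n\le2M\le4/\alpha$ this gives $-\log|Y_n(\alpha)|\le n\alpha+2(n\alpha)^\lambda/\lambda\le12/\lambda$.

Differentiation with respect to $t=\alpha^\lambda$ gives
$$\frac{d\theta_k}{dt}=k^{-\mu}\,\frac{1+\alpha-\alpha/\lambda}{|q_k(\alpha)|^2}.$$
For small $\bar\alpha$ the last fraction lies in $[1/2,1]$, uniformly in $k$. Hence
$$\tfrac12k^{-\mu}(\alpha^\lambda-\gamma^\lambda)\le\theta_k(\alpha)-\theta_k(\gamma)\le k^{-\mu}(\alpha^\lambda-\gamma^\lambda).\tag{2.4}$$
Put $\vartheta=M^{-\mu}(\alpha^\lambda-\gamma^\lambda)$. Since $\lambda\alpha^{-2\mu}(\alpha-\gamma)\le\alpha^\lambda-\gamma^\lambda\le\alpha^{-2\mu}(\alpha-\gamma)$, we have
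$$\lambda\eta\le M\vartheta\le2\eta.\tag{2.5}$$
For $M\le n\le2M$, the sum $\sum_{k\le n}k^{-\mu}$ lies between $M^{1-\mu}$ and $4M^{1-\mu}$. Thus $M\vartheta/2\le D_n\le4M\vartheta$, which proves (i).

(ii) Taking the distance from $\xi Y_n(\alpha)$ to the line $\mathbb RY_n(\gamma)$ gives
$$|\xi Y_n(\alpha)-\xi'Y_n(\gamma)|\ge|\xi|\,|Y_n(\alpha)|\,|\sin D_n|.$$
It therefore suffices to show that $|\sin D_n|\ge c\min\{1,\eta\}$ for at least half of the indices $M<n\le2M$. If $\eta\le1/8$, part (i) gives $\sin D_n\ge\lambda\eta/4$ for all of them.

Let $\eta>1/8$. Put $\varrho=\lambda/600$, and decrease $\bar\alpha$ so that $\vartheta\le\bar\alpha^\lambda\le\lambda/100$. By (2.4), the increments of $D_n$ in this range lie in $[\vartheta/4,\vartheta]$. By (2.5), at most $M\vartheta+2\le17M\vartheta/\lambda$ points of $\pi\mathbb Z$ are within distance $\varrho$ of one of these $D_n$. Each such point is that close to at most $8\varrho/\vartheta+1$ of them. So the number of indices with $\operatorname{dist}(D_n,\pi\mathbb Z)<\varrho$ is at most
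$$17M(8\varrho+\vartheta)/\lambda\le M/2.$$
All other indices satisfy $|\sin D_n|\ge\sin\varrho$. □

**Lemma 2.3.** *Let $r=1+\mu/2$. For every sufficiently small $\varepsilon>0$ there are a separable real Hilbert space $U$, a vector $\psi\in U$, a unit vector $u_*\in U$ and bounded linear operators $B_1,B_2$ such that*
$$\langle B_1u,u\rangle\ge\tfrac14\|B_1u\|^2+\tfrac12\langle\psi,u\rangle^2,\qquad\langle B_2u,u\rangle\ge\tfrac14\|B_2u\|^2\qquad(u\in U),\tag{2.6}$$
*and $u_\alpha=\alpha(B_1+\alpha^\lambda B_2+\alpha I)^{-1}u_*$ satisfies*
$$\langle\psi,u_\alpha\rangle\ge\sqrt\alpha/8\qquad\text{for }\varepsilon^r\le\alpha\le\varepsilon.$$

*Proof.* Put $a=\varepsilon^r$ and $s_0=(a/\varepsilon)^\lambda$. Let $W$ be the real space $\ell^2$ with basis $e_0,e_1,\dots$, and let $Je_n=e_{n+1}$. Let $g=(g_n)$ be the sequence of Taylor coefficients of $(1-t)^{1/(2\lambda)}$. This function is bounded in the unit disc, so $g\in W$.

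On $V=\mathbb R\oplus W$, with elements $v=(v_0,\zeta)$, define $L_1,L_2:V\to W$ by
$$L_1v=\tfrac13a^\mu\varepsilon^\lambda\big[(I-J)\zeta-\sqrt{s_0}\,v_0e_0\big],\qquad L_2v=\tfrac13a^\mu J\zeta.$$
Since $\varepsilon^2\le a$, we have $\|L_j\|^2\le\delta_j$, where $\delta_1=a$ and $\delta_2=a^{1-\lambda}$. Put $u_*=(1,0)\in V$ and $\psi=(0,\sqrt{\varepsilon/s_0}\,g)\in V$. Then $\|\psi\|^2=\|g\|^2\varepsilon^{1-\lambda\mu/2}\le1$ for small $\varepsilon$.

Regard $V$ as a subspace of $U=V\oplus W$. Define
$$K_j(v,w)=(L_j^*w,-L_jv),\qquad B_1=K_1+\delta_1I+\langle\psi,\cdot\rangle\psi,\qquad B_2=K_2+\delta_2I.$$
Each $K_j$ is skew-adjoint, so $\|(K_j+\delta_jI)u\|^2\le2\delta_j\|u\|^2$. Hence $\|B_2u\|^2\le2\langle B_2u,u\rangle$, and
$$\|B_1u\|^2\le4\delta_1\|u\|^2+2\langle\psi,u\rangle^2,\qquad\langle B_1u,u\rangle=\delta_1\|u\|^2+\langle\psi,u\rangle^2.$$
This proves (2.6).

Now let $a\le\alpha\le\varepsilon$. Put $s=(\alpha/\varepsilon)^\lambda\in[s_0,1]$, $\delta=\delta_1+\alpha^\lambda\delta_2+\alpha\in[\alpha,3\alpha]$ and $L=L_1+\alpha^\lambda L_2$. Then
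$$Lv=\tfrac13a^\mu\varepsilon^\lambda\big[(I-(1-s)J)\zeta-\sqrt{s_0}\,v_0e_0\big].$$
Write $u_\alpha=(v,w)$. Eliminating $w=Lv/\delta$ gives $Gv=\alpha u_*$, where
$$G=\delta I+\langle\psi,\cdot\rangle\psi+\delta^{-1}L^*L$$
is symmetric and positive definite. From $\langle Gv,v\rangle=\alpha v_0$ we obtain $\|v\|\le1$ and $\|Lv\|\le\sqrt3\,\alpha$.

The vector $\bar v=\big(1,\sqrt{s_0}\sum_{n\ge0}(1-s)^ne_n\big)$ satisfies
$$L\bar v=0,\qquad\|\bar v\|^2\le2,\qquad\langle\psi,\bar v\rangle=\sqrt\varepsilon\,s^{1/(2\lambda)}=\sqrt\alpha.$$
Thus $\langle G\bar v,\bar v\rangle\le7\alpha$. The Cauchy–Schwarz inequality for $G$ gives $\alpha^2=\langle Gv,\bar v\rangle^2\le7\alpha^2v_0$, so $v_0\ge1/7$.

Finally, write $v-v_0\bar v=(0,\zeta')$. Since $\|(I-(1-s)J)\zeta'\|\ge s\|\zeta'\|$, the bound on $Lv$ gives $\|\zeta'\|\le6\varepsilon^{2\mu}a^{-\mu}$. Also $\sqrt{\varepsilon/s_0}\le\sqrt\alpha\,(\varepsilon/a)^{1-\mu}$. Therefore
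$$|\langle\psi,v\rangle-v_0\sqrt\alpha|\le6\|g\|\frac{\varepsilon^{1+\mu}}a\sqrt\alpha=6\|g\|\varepsilon^{\mu/2}\sqrt\alpha.$$
For small $\varepsilon$ this is at most $\sqrt\alpha/56$, and the lemma follows. □

**Theorem 2.2.** *For a bounded function $\omega:(0,\varepsilon_1]\to[0,\infty)$, the following are equivalent.*

*(i) $\sum_k\sup_{I_k}\omega^2<\infty$.*

*(ii) Some system satisfies $\Omega(\alpha)\ge\omega(\alpha)$ for all small $\alpha$.*

*(iii) Some system in a separable Hilbert space, with bounded linear $A_j$ and $f_j=0$, satisfies*
$$\|x_\alpha-x_\gamma\|\ge\omega(\alpha)\min\Big\{1,\frac{\alpha-\gamma}{\alpha^{(3-\lambda_2)/2}}\Big\}\tag{2.7}$$
*for all small $\alpha$ and all $0<\gamma<\alpha$.*

*If $\omega$ is nondecreasing, these conditions are also equivalent to*
$$\int_0^{\varepsilon_1}\frac{\omega(\alpha)^2}{\alpha\log(1/\alpha)}\,d\alpha<\infty.$$

*Proof.* Taking $\gamma$ close to $\alpha$ shows that (iii) implies (ii), and Theorem 2.1 shows that (ii) implies (i). The last assertion holds because each $I_k$ has mass $\log2$ for the measure $d\alpha/(\alpha\log(1/\alpha))$.

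Assume (i). For small $\varepsilon$, take the objects of Lemma 2.3 and form the block $H_\varepsilon=U\oplus\ell^2(\mathbb N;\mathbb C)$. With the convention $y_0=\langle\psi,u\rangle$, define
$$A_1(u,y)=\big(B_1u,(y_n-y_{n-1})_{n\ge1}\big),\qquad A_2(u,y)=\big(B_2u,(d_ny_n)_{n\ge1}\big).$$
We have $\operatorname{Re}d_n\ge|d_n|^2/2$ and
$$\operatorname{Re}\sum_{n\ge1}(y_n-y_{n-1})\bar y_n=\frac12\sum_{n\ge1}|y_n-y_{n-1}|^2-\frac12y_0^2.$$
The term $\frac12\langle\psi,u\rangle^2$ in (2.6) cancels the last term. Thus both operators are $\frac14$-inverse-strongly monotone, and their norms are at most $4$.

Fix an integer $l$ with $r^l\ge2$. Each $I_k$ is covered by the $l$ intervals $[\varepsilon^r,\varepsilon]$ with $\varepsilon=\varepsilon_k,\varepsilon_k^r,\dots,\varepsilon_k^{r^{l-1}}$. Let $H$, $A_1$ and $A_2$ be the orthogonal sums of the corresponding blocks over all large $k$. Put $\omega_k=\sup_{I_k}\omega$. In each block belonging to $I_k$, let $x_*$ have the component $\Gamma\omega_k(u_*,0)$, where $\Gamma>0$ is a constant. By (i), $x_*\in H$. Also $0\in S$.

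Equation (1.2) splits over the blocks. In each block its second component reads $q_n(\alpha)y_n=y_{n-1}$. So for every $\alpha>0$ the second component of $x_\alpha$ is $\xi(\alpha)Y(\alpha)$, with the real coefficient $\xi(\alpha)=\Gamma\omega_k\langle\psi,u_\alpha\rangle$. By Lemma 2.3, for every small $\alpha$ there is a block in which
$$\xi(\alpha)\ge\Gamma\omega(\alpha)\sqrt\alpha/8.\tag{2.8}$$
Lemma 2.2(ii), applied in this block, gives (2.7) for $\Gamma=8/c$. □

**Remark 2.1.** The function $\omega(\alpha)=(\log\log(1/\alpha))^{-s}$, $s>0$, satisfies (i) exactly when $s>1/2$. Let $\Sigma$ denote the linear system constructed above for $s=1$. For $\Sigma$ and any $\alpha_n=(1+n)^{-p}$, $p>0$,
$$\frac{\alpha_n\|x_{\alpha_{n+1}}-x_{\alpha_n}\|}{\alpha_n-\alpha_{n+1}}\to\infty.$$
Thus [11, Theorem 2.4(ii)] fails for the parameters proposed in that paper.

By Theorem 2.1, the length of the path over $[\alpha,1]$ is $o(\alpha^{-\mu})$ for every system. For $\Sigma$ it is at least $c\,\alpha^{-\mu}/\log\log(1/\alpha)$, as one sees by applying (2.7) to a fine partition of $[\alpha,2\alpha]$.

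Next we ask how much regularity of $x^0$ is needed for (1.4). Suppose that for some $K>0$ and $0<\sigma\le1$,
$$\langle x_*-x^0,x-x^0\rangle\le K\|F_1(x)\|^\sigma\|x-x^0\|^{1-\sigma}\quad\text{for all $x$ near }x^0.\tag{2.9}$$
This is a variational source condition (compare [7]). The source and tangential cone conditions of [11, Theorem 2.3] imply it with $\sigma=1$.

**Theorem 2.3.** *Assume (2.9), and put $\mu_\sigma=\max\{0,\mu-\sigma(1-\mu)\}$. Then, for small $\alpha$ and $0<\gamma<\alpha$,*
$$\|x_\alpha-x_\gamma\|\le C(\alpha-\gamma)\alpha^{-1-\mu_\sigma}.$$
*When $\mu_\sigma>0$, this exponent cannot be reduced. Consequently, every system satisfying (2.9) satisfies (1.4) for small $\alpha$ if and only if $\sigma\ge(1-\lambda_2)/(1+\lambda_2)$.*

*Proof.* Put $P=E(\alpha)+\|x_\alpha-x^0\|^2$. For small $\alpha$, (2.1) and (2.9) give $P\le K\|F_1(x_\alpha)\|^\sigma P^{(1-\sigma)/2}$. Hence
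$$E(\alpha)^{(1+\sigma)/2}\le K\|F_1(x_\alpha)\|^\sigma.$$
By (1.2), $\|F_1(x_\alpha)\|\le\alpha(R+X)$, where $X=X(\alpha)$. If $X>R$, the second inequality of (2.2) yields $(\alpha^\mu X)^{1+\sigma}\le C(\alpha X)^\sigma$. Thus $X\le\max\{R,C\alpha^{\sigma(1-\mu)-\mu}\}$ in all cases, and (2.2) gives the estimate. Its optimality is proved in Example 3.1. □

For potential operators, (1.4) holds in a mean-square sense. For a single function, a discrete estimate of this type is [10, Lemma 2.2].

**Theorem 2.4.** *Suppose that a system has $F_j=\nabla\varphi_j$ with convex $\varphi_j$ for all $j$. Then*
$$\int_0^1\alpha\Big\|\frac{dx_\alpha}{d\alpha}\Big\|^2d\alpha\le\frac{R^2}2.$$
*Hence the length of the path over $[\alpha,1]$ is at most $R\sqrt{\frac12\log(1/\alpha)}$.*

*Proof.* Normalize $\min\varphi_j=0$. For $\tau\ge0$ put $x(\tau)=x_{e^{-\tau}}$, $w_j(\tau)=e^{(1-\lambda_j)\tau}$ and $h_j(\tau)=\varphi_j(x(\tau))$. These functions are locally Lipschitz by Lemma 2.1, and hence differentiable almost everywhere.

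The point $x(\tau)$ minimizes the strongly convex function $\sum_jw_j(\tau)\varphi_j+\frac12\|\cdot-x_*\|^2$. Its minimum value $V(\tau)$ is at most $R^2/2$, and
$$V'=Q:=\sum_j(1-\lambda_j)w_jh_j\in[0,V].$$
Adding the strong convexity inequalities at $\tau$ and $\tilde\tau$ gives
$$\|x(\tau)-x(\tilde\tau)\|^2\le-\sum_j\big(w_j(\tau)-w_j(\tilde\tau)\big)\big(h_j(\tau)-h_j(\tilde\tau)\big).$$
Therefore, almost everywhere,
$$\|x'\|^2\le-\sum_j(1-\lambda_j)w_jh_j'=\sum_j(1-\lambda_j)^2w_jh_j-Q'\le(V-Q)'.$$
Since $0\le V-Q\le R^2/2$, integration proves the first claim. The second follows from the Cauchy–Schwarz inequality. □

We now turn to the method (1.3). The convergence proof in [11] uses (1.4). The following proof avoids it by retaining the residual term, a device familiar from Maingé [8]. We need the standard fact (see [3]) that nonnegative numbers with
$$t_{n+1}\le(1-a_n)t_n+a_n\rho_n,\qquad0\le a_n\le1,\quad\sum a_n=\infty,\quad\limsup\rho_n\le0,\tag{2.10}$$
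tend to zero.

**Theorem 2.5.** *Let $\alpha_n,\beta_n>0$ satisfy $\alpha_n\to0$, $\limsup\beta_n<2m$ and $\sum\alpha_n\beta_n=\infty$. Then, for every system with constant $m$ and every $z_0$, the sequence (1.3) converges strongly to $x^0$.*

*Proof.* For large $n$ put $a_n=\alpha_n\beta_n$, $\tilde\beta_n=\beta_n/(1-a_n)$ and $W_n=I-\tilde\beta_n\sum_j\alpha_n^{\lambda_j}F_j$. Then $z_{n+1}=(1-a_n)W_nz_n+a_nx_*$. Since $\sum_j\alpha_n^{\lambda_j}\to1$, inverse-strong monotonicity and the Cauchy–Schwarz inequality give, for large $n$,
$$\|W_nx-W_ny\|^2\le\|x-y\|^2-c\tilde\beta_n\sum_j\alpha_n^{\lambda_j}\|F_j(x)-F_j(y)\|^2.\tag{2.11}$$
As $W_nx^0=x^0$, the sequence $\{z_n\}$ is bounded. Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we obtain the recursion in (2.10) with $t_n=\|z_n-x^0\|^2$ and
$$\rho_n=2\langle x_*-x^0,z_{n+1}-x^0\rangle-c\sum_j\alpha_n^{\lambda_j-1}\|F_j(z_n)\|^2.$$

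Suppose that $\rho_n\ge\rho>0$ along a subsequence. There the last sum is bounded, so $F_j(z_n)\to0$ for all $j$ and $z_{n+1}-z_n\to0$. Every weak cluster point $\hat z$ of this subsequence lies in $S$, so $\langle x_*-x^0,\hat z-x^0\rangle\le0$. This is a contradiction. Hence $\limsup\rho_n\le0$ and $t_n\to0$. □

The speed of the path does, however, limit how closely the iterates follow it.

**Theorem 2.6.** *Let $\alpha_n=(1+n)^{-p}$ and $\beta_n=(1+n)^{-b}$, where $p,b>0$ and $p+b<1$. Put*
$$\Delta_n=\|z_n-x_{\alpha_n}\|,\qquad\nu=\max\Big\{0,\ 1-b-\frac{3-\lambda_2}2\,p\Big\}.$$

*(i) For every system and every $z_0$, we have $\Delta_n=o(n^{-\nu})$.*

*(ii) For the linear system $\Sigma$ of Remark 2.1, every $z_0$ and all large $n$,*
$$\max_{n\le l\le2n}\Delta_l\ge\frac{c\,n^{-\nu}}{\log\log n}.$$

*Proof.* (i) If $\nu=0$, apply Lemma 2.1 and Theorem 2.5. Let $\nu>0$. The point $x_{\alpha_n}$ is fixed by $(1-a_n)W_n+a_nx_*$. By (2.11) and Theorem 2.1,
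$$\Delta_{n+1}\le(1-a_n)\Delta_n+o(n^{-1+p\mu})=(1-a_n)\Delta_n+o(a_nn^{-\nu}).$$
Since $1/n=o(a_n)$, the numbers $t_n=n^\nu\Delta_n$ satisfy $t_{n+1}\le(1-a_n/2)t_n+o(a_n)$ for large $n$. Thus $t_n\to0$.

(ii) For large $n$ put
$$\alpha=\alpha_n,\qquad h=\big\lfloor\tfrac18\min\{1/a_n,\ n\alpha^\mu\}\big\rfloor,\qquad\gamma=\alpha_{n+h}.$$
Then $h\to\infty$, $h\le n$ and $\gamma\ge\alpha/2$. In the notation of Lemma 2.2, the mean value theorem gives $ch/(n\alpha^\mu)\le\eta\le h/(n\alpha^\mu)$. Hence
$$cn^{-\nu}\le\eta\le1/8.$$

Choose a block in which (2.8) holds at the parameter $\gamma$. Let $\phi\in H$ be supported in the second component of this block, with coordinates
$$\phi_k=i\chi_ke^{-i\Theta_k(\alpha)},\qquad\chi_k=\max\{0,\,1-|2k-3M|/M\}.$$
Then $\|\phi\|\le\sqrt M$ and $\langle\phi,x_\alpha\rangle=0$. By Lemma 2.2(i) and (2.8),
$$\langle\phi,x_\gamma-x_\alpha\rangle=\xi(\gamma)\sum_k\chi_k|Y_k(\gamma)|\sin D_k\ge\frac{c\,\eta\sqrt M}{\log\log n}.\tag{2.12}$$

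Put $T_l=A_1+\alpha_l^\lambda A_2+\alpha_lI$. We claim that
$$\|T_l^*\phi\|\le C\alpha\sqrt M\qquad(n\le l\le n+h).\tag{2.13}$$
Since $\phi_1=0$, the only possibly nonzero coordinates of $T_l^*\phi$ are $\overline{q_k(\alpha_l)}\phi_k-\phi_{k+1}$ with $M\le k<2M$. Their moduli are at most
$$|q_k(\alpha_l)-q_k(\alpha)|+\big(|q_k(\alpha)|-1\big)+|\chi_{k+1}-\chi_k|+|\theta_{k+1}(\alpha)-\theta_k(\alpha)|.$$
The first term is at most $\alpha+2\vartheta\le2\alpha$ by (2.5). The second is at most $3\alpha$ by (2.3), and the third is at most $2/M$. The fourth is at most $|d_{k+1}-d_k|\le2/M$, because $\arg$ is $1$-Lipschitz on the half-plane $\operatorname{Re}q\ge1$. This proves (2.13).

By linearity, $z_{l+1}-z_l=-\beta_lT_l(z_l-x_{\alpha_l})$. Put $\Delta=\max_{n\le l\le n+h}\Delta_l$. Then (2.13) and $ha_n\le1$ give
$$|\langle\phi,x_\gamma-x_\alpha\rangle|\le2\sqrt M\,\Delta+|\langle\phi,z_{n+h}-z_n\rangle|\le(2+Cha_n)\sqrt M\,\Delta\le C\sqrt M\,\Delta.$$
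Comparison with (2.12) proves (ii). □

**Remark 2.2.** Estimate (1.4) would give $\Delta_n=O(n^{-(1-b-p)})$, which Theorem 2.6 excludes. For $b=1/2$, the hypotheses of [11, Theorem 2.5] allow every $0<p<1/2$. When $1/(3-\lambda_2)\le p<1/2$, the distance $\Delta_n$ for $\Sigma$ is not $O(n^{-s})$ for any $s>0$.

## 3. Examples

In all three examples $f_j=0$.

**Example 3.1 (optimality in Theorem 2.3).** Let $H=\ell^2(\mathbb N;\mathbb C)$, $\gamma_k=2^{-k}$ and $0<\sigma<1$. Put
$$A_1=\operatorname{diag}(\gamma_k-i\gamma_k^{1-\mu}),\qquad A_2=\operatorname{diag}(\gamma_k^{2\mu}+i\gamma_k^\mu),\qquad x_*=\big(\gamma_k^{\sigma(1-\mu)}\big)_k.$$
These commuting compact operators are $\frac12$-inverse-strongly monotone, and $S=\{0\}$. For $x\ne0$,
$$\langle x_*,x\rangle\le\sum_k\gamma_k^{\sigma(1-\mu)}\min\{\|x\|,\gamma_k^{\mu-1}\|A_1x\|\}\le K\|A_1x\|^\sigma\|x\|^{1-\sigma}.$$
The last step follows by splitting the sum where $\gamma_k^{1-\mu}$ passes $\|A_1x\|/\|x\|$ and summing two geometric series. Thus (2.9) holds.

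The $k$th coordinate of $x_\alpha$ is
$$\frac{\alpha\,\gamma_k^{\sigma(1-\mu)}}{\gamma_k+\alpha+\alpha^\lambda\gamma_k^{2\mu}+i\gamma_k^\mu(\alpha^\lambda-\gamma_k^\lambda)}.$$
At $\alpha=\gamma_k$, its imaginary part has derivative $-\frac\lambda9\gamma_k^{-1-\mu+\sigma(1-\mu)}$. Hence a positive exponent $\mu_\sigma$ cannot be reduced.

**Example 3.2 (convex optimization in the plane).** Theorem 2.4 has no pointwise counterpart. Let $\omega$ be any positive function with $\omega(\alpha)\to0$ as $\alpha\to0$. We construct a potential system in $\mathbb R^2$ with $\limsup_{\alpha\to0}\Omega(\alpha)/\omega(\alpha)=\infty$.

Put $x_*=(1,0)$, $r_k=4^{-k}$ and $P_k=(r_k,0)$ for $k\ge1$. Choose $\gamma_k>0$ with
$$\gamma_k^{2\mu}\le r_k/32,\qquad\gamma_{k+1}^{2\mu}\le\gamma_k^{2\mu}/16,\qquad\omega(\gamma_k)\le r_k.$$
With $M_k=2^{-k-3}\gamma_k^{-\mu}$, define for $j=1,2$
$$g_{jk}=\gamma_k^{1-\lambda_j}\Big(\frac{1-r_k}2,\,(-1)^jM_k\Big),\qquad\psi_j(x)=\max\Big\{0,\ \sup_k\langle g_{jk},x-P_k/2\rangle\Big\}.$$
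Let $\varphi_j(x)=\min_y\{\psi_j(y)+\frac12\|x-y\|^2\}$ and $A_j=\nabla\varphi_j$. The operator $A_j$ is $1$-inverse-strongly monotone, and $A_j(x)=g$ if and only if $g\in\partial\psi_j(x-g)$ (see [4]). In particular, $0\in S$.

Fix $j$, and let $h_k$ be the first coordinate of $g_{jk}$. Our choices give $h_{k+1}\le h_k/8$ and $\|g_{jk}\|^2\le h_kr_k/8$. At the point $P_k-g_{jk}$, the $l$th affine function in the definition of $\psi_j$ equals
$$h_l(r_k-r_l/2)-\langle g_{jl},g_{jk}\rangle.$$
This is negative for $l<k$, at least $3h_kr_k/8$ for $l=k$, and at most $h_kr_k/4$ for $l>k$. The slopes are uniformly bounded, so $\psi_j$ equals the $k$th affine function near this point. Hence $A_j=g_{jk}$ near $P_k$.

It follows that $x_{\gamma_k}=P_k$ and that
$$x_\alpha=x_*-\alpha^{-1}g_{1k}-\alpha^{\lambda-1}g_{2k}$$
for $\alpha$ near $\gamma_k$. The second coordinate has derivative $-\lambda M_k/\gamma_k$ at $\gamma_k$. Thus $\Omega(\gamma_k)\ge\lambda2^{-k-3}$, whereas $\omega(\gamma_k)\le4^{-k}$.

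**Example 3.3 (a difference operator and a diagonal operator).** If a logarithmic loss is acceptable, Lemma 2.3 can be avoided. On $\ell^2(\mathbb Z;\mathbb C)$ let $(A_1y)_n=y_n-y_{n-1}$. Let $(A_2y)_n=d_ny_n$ for $n\ge1$, and $(A_2y)_n=0$ otherwise. Both operators are $\frac12$-inverse-strongly monotone.

Let $x_*$ vanish at positive indices and have the coordinate $(k+2)^{-1/2}/\log(k+2)$ at the index $-k$, $k\ge0$. For small $\alpha$, the coordinate of $x_\alpha$ at index $0$ is
$$\xi(\alpha)=\alpha\sum_{k\ge0}\frac{(1+\alpha)^{-k-1}}{\sqrt{k+2}\,\log(k+2)}\ge\frac{c\sqrt\alpha}{\log(1/\alpha)},$$
and the coordinates at positive indices form the sequence $\xi(\alpha)Y(\alpha)$. By Lemma 2.2(ii), inequality (2.7) holds with $\omega(\alpha)=c/\log(1/\alpha)$.
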